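# A SHORT PROOF OF WEAK CONVERGENCE FOR THE MODIFIED ISHIKAWA ALGORITHM WITH SUMMABLE INERTIAL PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thongpaen, Inthakon, Kaewkhao, and Suantai proved the weak convergence of an inertial Ishikawa-type algorithm for two sequences of nonexpansive mappings on a Hilbert space. Their theorem assumes a common fixed point, the NST\*-condition, summable inertial parameters, and relaxation parameters bounded away from 0 and 1. We give a short, self-contained proof. A two-sided estimate for a single scalar sequence replaces the separate boundedness argument and both lemmas on recursive inequalities used in the original proof. The same argument covers quasi-nonexpansive mappings.

**Keywords.** Common fixed points; Inertial algorithms; NST\*-condition; Quasi-nonexpansive mappings; Weak convergence.

## 1. INTRODUCTION

Consider, in a real Hilbert space $H$, the problem

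$$\min_{x\in H}\{f(x)+g(x)\}, \tag{1.1}$$

where $f$ is convex with an $L$-Lipschitz gradient and $g$ is proper, convex, and lower semi-continuous. For $0<\mu<2/L$, its solutions are the fixed points of the nonexpansive mapping $\operatorname{prox}_{\mu g}(I-\mu\nabla f)$; see [1]. Varying the step size gives a sequence of such mappings, and seeking a common solution of two problems of the form (1.1) gives two sequences.

The basic methods for approximating fixed points are the averaging process of Mann [2], from 1953, and the two-stage process of Ishikawa [3], from 1974. Takahashi and Tamura [4] studied the latter for a pair of mappings. For sequences of mappings, Nakajo et al. [5] introduced the NST\*-condition, which identifies weak cluster points as common fixed points. Inertial extrapolation goes back to Polyak [6], and Alvarez and Attouch [7] developed it for monotone operators.

In 2023, Thongpaen et al. [8] combined these ideas in the iteration

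$$\begin{cases} z_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\beta_nz_n+(1-\beta_n)T_nz_n,\\ x_{n+1}=\alpha_ny_n+(1-\alpha_n)S_ny_n. \end{cases} \tag{1.2}$$

They assumed that $\{S_n\}$ and $\{T_n\}$ are nonexpansive, share a fixed point, and satisfy the NST\*-condition, that $\theta_n\ge0$ is summable, and that $\alpha_n,\beta_n\in(0,1)$ stay away from 0 and 1. Their main result [8, Theorem 3.1] is that $\{x_n\}$ then converges weakly to a common fixed point.

Their proof starts from a second-order recursive inequality for $\|x_n-u\|$, where $u$ is a common fixed point. A lemma of Hanjing and Suantai [9] gives boundedness, and hence $\sum_n\theta_n\|x_n-x_{n-1}\|<\infty$. A lemma of Tan and Xu [10] then shows that $\|x_n-u\|$ converges. The residuals at $z_n$ and $y_n$ are estimated separately and transferred to $x_n$, and Opial's lemma [11] concludes the proof.

Related general results do not directly remove the first of these stages. The quasi-Fejér theory of Combettes [12] applies once the inertial terms are known to be summable. The convergence statements of Combettes and Glaudin [13, Theorem 3.1] also assume a summability condition on the orbit. Maulén et al. [14] and Cortild and Peypouquet [15] avoid such conditions by using quadratic energies. For extrapolation as in (1.2), however, their results are stated for nondecreasing inertial parameters.

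Our aim is a simpler proof of the full theorem of [8]. Instead of $\|x_n-u\|$, we follow the length of the broken line from $u$ through $x_n$ to $z_n$:

$$r_n=\|x_n-u\|+\|z_n-x_n\|.$$

Both $x_n$ and $x_{n+1}$ lie within distance $r_n$ of $u$, and therefore

$$r_{n+1}-2\theta_{n+1}r_n\le\|x_{n+1}-u\|\le r_n.$$

The outer terms show that $r_n$ converges, and the middle term is squeezed to the same limit. This forces the inertial term and both residuals to vanish together. No prior bound on the iterates is needed, and no series involving them has to be summed.

The choice of $r_n$ and this use of it are our contribution. The other ingredients are known. Adding a velocity term to a distance is familiar, in quadratic form, from [7, 14]. The product $\prod_k(1+2\theta_k)$ occurs in the lemma of [9]. Identifying cluster points through the points where the mappings are evaluated is done in [14, 15]. The last paragraph of our proof is Opial's argument [11], written out.

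Section 2 contains the definitions and one elementary inequality. The theorem is proved in Section 3 and applied to convex minimization in Section 4. Section 5 concludes.

## 2. PRELIMINARIES

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $\omega_w(x_n)$ for the set of weak limits of subsequences of $\{x_n\}$. Every bounded sequence in $H$ has a weakly convergent subsequence. Consequently, a bounded sequence with at most one weak cluster point converges weakly.

Let $F(T)$ be the fixed point set of $T:H\to H$. The mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in H$. It is *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-u\|\le\|x-u\|$ for all $x\in H$ and $u\in F(T)$. Every nonexpansive mapping with a fixed point is quasi-nonexpansive.

A sequence $\{T_n\}$ of self-mappings of $H$ satisfies the *NST\*-condition* [5] if

$$\omega_w(w_n)\subset\bigcap_{n=1}^\infty F(T_n)$$

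whenever $\{w_n\}$ is bounded, $w_n-T_nw_n\to0$, and $w_{n+1}-w_n\to0$.

We need the following standard inequality.

**Lemma 2.1.** *If $T$ is quasi-nonexpansive, $u\in F(T)$, $w\in H$, and $t\in[0,1]$, then*

$$\|tw+(1-t)Tw-u\|^2+t(1-t)\|w-Tw\|^2\le\|w-u\|^2.$$

*Proof.* Expanding the squares shows that the left side equals $t\|w-u\|^2+(1-t)\|Tw-u\|^2$, and $\|Tw-u\|\le\|w-u\|$. □

## 3. MAIN RESULTS

We consider the algorithm of [8].

> **Algorithm 1** (Inertial modified Ishikawa algorithm).
>
> *Initial step.* Choose $x_0,x_1\in H$, sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$, and $\{\theta_n\}\subset[0,\infty)$ with $\sum_{n=1}^\infty\theta_n<\infty$.
>
> *Iterative step.* For $n\ge1$, define $z_n$, $y_n$, and $x_{n+1}$ by (1.2).

For nonexpansive mappings, the next statement is exactly [8, Theorem 3.1].

**Theorem 3.1.** *Let $\{S_n\}$ and $\{T_n\}$ be sequences of nonexpansive, or merely quasi-nonexpansive, self-mappings of a real Hilbert space $H$. Suppose that both satisfy the NST\*-condition and that*

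$$\Omega:=\bigcap_{n=1}^\infty\big(F(S_n)\cap F(T_n)\big)\ne\emptyset.$$

*Let $\{x_n\}$ be given by Algorithm 1, with*

$$\text{(i)}\ \ \liminf_{n\to\infty}\beta_n(1-\beta_n)>0,\qquad\text{(ii)}\ \ \liminf_{n\to\infty}\alpha_n(1-\alpha_n)>0.$$

*Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Let $u\in\Omega$ and put $r_n=\|x_n-u\|+\|z_n-x_n\|$. Lemma 2.1, applied to the two averaging steps in (1.2), gives

$$\begin{aligned}\|x_{n+1}-u\|^2&+\alpha_n(1-\alpha_n)\|y_n-S_ny_n\|^2\\&+\beta_n(1-\beta_n)\|z_n-T_nz_n\|^2\le\|z_n-u\|^2\le r_n^2.\end{aligned} \tag{3.1}$$

Thus $x_{n+1}$, like $x_n$, lies within distance $r_n$ of $u$. Hence $\|z_{n+1}-x_{n+1}\|=\theta_{n+1}\|x_{n+1}-x_n\|\le2\theta_{n+1}r_n$, and so

$$r_{n+1}-2\theta_{n+1}r_n\le\|x_{n+1}-u\|\le r_n. \tag{3.2}$$

In particular, $r_n\big/\prod_{k=1}^n(1+2\theta_k)$ is nonincreasing. The product converges because $\sum_k\theta_k<\infty$, so $r_n$ has a finite limit. By (3.2), $\|x_n-u\|$ has the same limit. The definition of $r_n$ and (3.1), together with (i) and (ii), now give

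$$z_n-x_n\to0,\qquad z_n-T_nz_n\to0,\qquad y_n-S_ny_n\to0. \tag{3.3}$$

Since $y_n-z_n=(1-\beta_n)(T_nz_n-z_n)$ and $x_{n+1}-y_n=(1-\alpha_n)(S_ny_n-y_n)$, it follows from (3.3) that the consecutive differences of the sequence

$$x_1,\ z_1,\ y_1,\ x_2,\ z_2,\ y_2,\ \dots$$

tend to zero. Therefore $\{z_n\}$ and $\{y_n\}$ are bounded along with $\{x_n\}$, have the same weak cluster points as $\{x_n\}$, and satisfy $z_{n+1}-z_n\to0$ and $y_{n+1}-y_n\to0$. The NST\*-condition, used for $\{T_n\}$ along $\{z_n\}$ and for $\{S_n\}$ along $\{y_n\}$, yields $\omega_w(x_n)\subset\Omega$.

Finally, let $p,q\in\omega_w(x_n)$. As $u\in\Omega$ was arbitrary, both $\|x_n-p\|$ and $\|x_n-q\|$ converge. Hence so does

$$2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2.$$

Taking the limit along subsequences converging weakly to $p$ and to $q$ gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. The bounded sequence $\{x_n\}$ therefore converges weakly, and its limit lies in $\Omega$. □

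**Remark 3.1.** It is observed in [8, Remark 3.1] that the summability of $\theta_n$ can be replaced by that of $e_n:=\theta_n\|x_n-x_{n-1}\|$. Our proof covers this variant too. By (3.1), $r_{n+1}\le r_n+e_{n+1}$, so $r_n+\sum_{k>n}e_k$ is nonincreasing. Thus $r_n$ and $\|x_n-u\|=r_n-e_n$ have the same finite limit, and the proof continues unchanged from (3.3).

The choice $S_n=T_n$ recovers [8, Corollary 3.1].

**Corollary 3.1.** *Let $\{T_n\}$ be a sequence of quasi-nonexpansive self-mappings of $H$ that has a common fixed point and satisfies the NST\*-condition. Under (i) and (ii), the sequence $\{x_n\}$ given by Algorithm 1 with $S_n=T_n$ converges weakly to a point of $\bigcap_{n=1}^\infty F(T_n)$.*

## 4. APPLICATIONS TO CONVEX MINIMIZATION PROBLEMS

We now return to the pair of minimization problems considered in [8]. For $i=1,2$, let $f_i:H\to\mathbb R$ be convex and differentiable with an $L_i$-Lipschitz gradient, where $L_i>0$. Let $g_i:H\to(-\infty,\infty]$ be proper, convex, and lower semi-continuous. We use two standard facts; see [1, 16].

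- For $\mu>0$, one has $p=\operatorname{prox}_{\mu g_i}(w)$ if and only if $(w-p)/\mu\in\partial g_i(p)$.
- For $0<\mu<2/L_i$, the mapping $\operatorname{prox}_{\mu g_i}(I-\mu\nabla f_i)$ is nonexpansive, and its fixed point set is $\operatorname{argmin}(f_i+g_i)$.

**Theorem 4.1.** *Suppose that $f_1+g_1$ and $f_2+g_2$ have a common minimizer. Let $\mu_n\in(0,2/L_1)$ and $\kappa_n\in(0,2/L_2)$ satisfy $\inf_n\mu_n>0$ and $\inf_n\kappa_n>0$, and set*

$$T_n=\operatorname{prox}_{\mu_ng_1}(I-\mu_n\nabla f_1),\qquad S_n=\operatorname{prox}_{\kappa_ng_2}(I-\kappa_n\nabla f_2).$$

*Under (i) and (ii), the sequence $\{x_n\}$ given by Algorithm 1 converges weakly to a common minimizer.*

*Proof.* By Theorem 3.1, it suffices to check the NST\*-condition, and by symmetry we treat only $\{T_n\}$. The verification is standard; compare [14, Section 4.3]. Let $\{w_n\}$ be bounded, put $p_n=T_nw_n$, and suppose that $w_n-p_n\to0$. With $h=f_1+g_1$, we have

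$$v_n:=\frac{w_n-p_n}{\mu_n}-\nabla f_1(w_n)+\nabla f_1(p_n)\in\partial h(p_n),\qquad v_n\to0.$$

If $u$ minimizes $h$, then $h(p_n)\le h(u)+\langle v_n,p_n-u\rangle$, and the right side tends to $h(u)$. Since $h$ is weakly lower semi-continuous, every point of $\omega_w(w_n)=\omega_w(p_n)$ minimizes $h$ and is therefore fixed by every $T_n$. □

**Remark 4.1.** The proof of [8, Theorem 4.1] obtains the NST\*-condition from a lemma that requires the step sizes to converge to a limit in $(0,2/L_i)$. That requirement implies our lower bounds. Some restriction on the step sizes is necessary. Take $H=\mathbb R$, $f_i(x)=x^2/2$, $g_i=0$, $\theta_n=0$, $\alpha_n=\beta_n=1/2$, $\mu_n=\kappa_n=2^{-n}$, and $x_1=1$. Then $x_{n+1}=(1-2^{-n-1})^2x_n$, so $\{x_n\}$ has a positive limit, whereas the only minimizer is $0$.

## 5. CONCLUSIONS

The weak convergence theorem of [8] follows from the two estimates (3.1) and (3.2), the convergence of monotone real sequences, and weak sequential compactness. The lemmas of [9] and [10], the preliminary boundedness stage, and the transfer of residuals to $x_n$ are all unnecessary. Because the mappings are compared only with their common fixed points, the theorem also holds for quasi-nonexpansive mappings, with its other hypotheses unchanged.
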